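# EXACT ADAPTATION ON ALL INTERVALS OVER BESOV CLASSES OF CONTINUOUS FUNCTIONS VIA NO-SIGNAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-signal lower bounds give necessary conditions for particular blockwise estimates to be adaptive. This article shows that the no-signal setting determines the exact price of adaptation, for all estimators and on all intervals from a single point to the whole domain. The model is periodic Gaussian white noise. The classes are Besov classes with $1\le p,q\le\infty$ and smoothness $\alpha>1/p$, defined either by wavelet coefficients or by differences of bounded order. Among estimators with a nearly parametric risk at the zero function, the smallest maximal mean squared error on an interval is asymptotically the larger of the ordinary minimax risk and a squared detection radius. One blockwise estimate, which knows neither the class nor the interval, attains this value with factor $1+o(1)$, uniformly over intervals. The estimate is built from nonadaptive minimax rules, and it is not claimed to be computationally feasible.

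*Key words and phrases:* Adaptation, blockwise estimate, exact constant, Hölder class, hypercontractivity, minimax, shrinking neighborhood, signal detection, wavelet.

## 1. Introduction

A blockwise estimate is expected to adapt to unknown smoothness under a global risk, to do the same under a local risk, and to return almost nothing when there is no signal. Efromovich (2004) turned the last requirement into a tool. From lower bounds on the no-signal risk he derived restrictions on the blocks and thresholds of the Efromovich–Pinsker, James–Stein and Stein estimates. Two questions lie behind that analysis. What does good no-signal performance cost an arbitrary estimator? Can one estimator pay this cost and nothing more, globally, pointwise and in between?

To pose the questions precisely, consider the white noise model

$$
dY(x)=f(x)\,dx+n^{-1/2}dW(x) \tag{1.1}
$$

on a circle of unit length. An *interval* $I$ is a closed arc, which may be a point or the whole circle. Set

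$$
\|f\|_I^2=|I|^{-1}\int_I f^2(x)\,dx,\qquad \|f\|^2_{\{x\}}=f^2(x). \tag{1.2}
$$

Fix an integer $\nu\ge1$ and a periodized orthonormal wavelet basis $\{\phi_{j_0,k};\ \psi_{j,k},\ j\ge j_0\}$ generated by compactly supported $\phi,\psi\in C^\nu$. The supports at scale $j_0$ are assumed to be shorter than the circle. Denote the wavelet coefficients of $f$ by $f_{j,k}$. Let

$$
1\le p,q\le\infty,\qquad \alpha>1/p,\qquad \sigma=\alpha+1/2-1/p,\qquad Q>0 .
$$

By a *Besov class* we mean a set $F=\{f:|f|_{\alpha,p,q}\le Q\}$ of continuous functions, where the seminorm has one of two forms. For a *body*,

$$
|f|_{\alpha,p,q}=\Big(\sum_{j\ge j_0}\big[2^{j\sigma}\|(f_{j,k})_k\|_{\ell_p}\big]^q\Big)^{1/q}. \tag{1.3}
$$

For a *ball*,

$$
|f|_{\alpha,p,q}=\Big(\int_0^\infty\big[h^{d-\alpha}\|\Delta_h^rf^{(d)}\|_{L_p}\big]^q\,\frac{dh}{h}\Big)^{1/q}, \tag{1.4}
$$

where $\Delta_h^r$ is the $r$-th difference and the integers $d,r$ satisfy $0\le d<\alpha<d+r\le\nu$. Infinite exponents have their usual meaning. Balls with $p=q=2$ are the Fourier–Sobolev ellipsoids. Balls with $p=q=\infty$ and $r=1$ are the Hölder classes of noninteger order. The minimax risk on $I$ is

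$$
R_n(F,I)=\inf_{\check f}\ \sup_{f\in F}E_f\|\check f-f\|_I^2 . \tag{1.5}
$$

Exact adaptive constants have been studied at the two ends of the range of intervals. On the whole domain adaptation is free. This was proved for ellipsoids by Efromovich and Pinsker (1984), and for Besov bodies by Zhang (2005) following the minimax theory of Donoho and Johnstone (1998). At a point adaptation costs a logarithmic factor; see Lepski (1990) and Brown and Low (1996). Exact pointwise constants were found for certain scales of classes by Lepski and Spokoiny (1997), Tsybakov (1998), and Klemelä and Tsybakov (2001). These two theories use different estimators, and Cai *et al.* (2007) showed that global and local goals can conflict.

The closest earlier work is Cai and Low (2005). They found the adaptive rates for Hölder classes on shrinking intervals and attained them by estimators that depend on the interval. They also set the goal of one estimator that attains these rates on all intervals. Their bound for the BlockJS estimator of Cai (1999) misses this goal by a factor $\ln\ln n$ on intervals of intermediate length.

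Let us call a sequence of estimators *quiet* on intervals $I_n$ if

$$
E_0\|\check f\|_{I_n}^2\le n^{-1+o(1)}, \tag{1.6}
$$

where $E_0$ corresponds to $f\equiv0$. Adaptation forces this property. Indeed, the zero function belongs to every class, and $R_n(F,I)\le Cn^{-1+1/(2\sigma)}$. Hence an estimator that is within a factor $n^{o(1)}$ of minimax on bodies of arbitrarily large smoothness is quiet.

This article proves that the best maximal risk of a quiet estimator that knows both $F$ and $I$ is

$$
(1+o(1))\max\{R_n(F,I),\,D_n(F,I)\}, \tag{1.7}
$$

where $D_n$ is the squared size of the signals that can be distinguished from zero at significance level $1/(nR_n)$. It then shows that a single estimate attains (1.7) for every Besov class above and for all intervals. The proof does not need the value of $R_n$. For this reason it applies to classes, such as the Hölder balls, for which no formula for the global minimax constant appears to be available.

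Section 2 contains the lower bounds, and Section 3 describes the estimate. Consequences and limitations are discussed in Section 4. All proofs are collected in the Appendix.

## 2. Lower bounds

Throughout, $c$ and $C$ are positive constants that may depend on the class and on the wavelet, but not on $n$, $I$ or $f$. Estimators and tests may be randomized.

For $\varepsilon>0$, let $D_n(F,I,\varepsilon)$ be the infimum of those $D\ge0$ for which some test satisfies

$$
P_0(\text{reject})\le\varepsilon,\qquad P_f(\text{reject})\ge1/2\quad\text{for all } f\in F \text{ with } \|f\|_I^2>D. \tag{2.1}
$$

This is a squared detection radius in the sense of Ingster and Suslina (2003). The first bound is not asymptotic and uses almost nothing about the class.

**THEOREM 2.1.** *Let $F$ satisfy $aF\subset F$ for $0\le a\le1$. Let an estimator have no-signal risk $M_0=E_0\|\check f\|_I^2$ and maximal risk $M=\sup_{f\in F}E_f\|\check f-f\|_I^2\in(0,\infty)$. Then for every $0<\eta\le1/2$,*

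$$
M\ge\Big(\frac{1-\eta}{1+2\eta}\Big)^2D_n(F,I,\varepsilon),\qquad 
\varepsilon=\Big(\frac2\eta\Big)^{2/\eta}\Big(\frac{M_0}{\eta^2M}\Big)^{1+\eta/2}. \tag{2.2}
$$

Define

$$
D_n(F,I)=D_n\big(F,I,1/(nR_n(F,I))\big),\qquad V_n(F,I)=\max\{R_n(F,I),D_n(F,I)\}. \tag{2.3}
$$

**COROLLARY 2.1.** *If $F$ is a Besov class and $\check f$ is quiet on $I_n$, then*

$$
\sup_{f\in F}E_f\|\check f-f\|_{I_n}^2\ge(1-o(1))V_n(F,I_n). \tag{2.4}
$$

The next result tells which term of the maximum is active. It uses the modulus of continuity

$$
\omega_n^2(F,I)=\sup\Big\{\|f\|_I^2:\ f\in F,\ \int_0^1f^2(x)\,dx\le 2n^{-1}\ln(nR_n(F,I))\Big\}. \tag{2.5}
$$

**THEOREM 2.2.** *Let $F$ be a Besov class. There is a constant $C^*$ such that the following assertions hold for large $n$.*

(a) *For all intervals, $n^c\le nR_n\le Cn^{1/(2\sigma)}$ and $c(R_n+\omega_n^2)\le V_n\le C(R_n+\omega_n^2)$.*

(b) *If $n|I|R_n(F,I)\ge C^*\ln n$, then $V_n(F,I)=R_n(F,I)$.*

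(c) *If $n|I_n|R_n(F,I_n)=o(\ln n)$, then $V_n=(1+o(1))\omega_n^2$ and $V_n/R_n\to\infty$. If in addition $|I_n|\ge C^*(\ln n/n)^{1/(2\sigma)}$, then*

$$
|I_n|\,V_n(F,I_n)=(1+o(1))\frac{\ln n}{\sigma n}. \tag{2.6}
$$

## 3. A blockwise estimate that attains the lower bounds

From now on coefficients are measured in units of the noise. The observations are $y_i=\theta_i+\xi_i$, where the $\xi_i$ are independent standard normal and the sequence $\theta$ is identified with the function $n^{1/2}f$. We write $|\cdot|$ for the $\ell_2$ norm and $|\cdot|_K$ for its restriction to a set $K$ of indices. Set

$$
\ell=\ln n,\quad J=\lfloor\log_2n\rfloor,\quad w=\lceil(\ln\ell)^2\rceil,\quad L=2^{\lceil(\ln\ell)^{1/2}\rceil},\quad \lambda=w^4 .
$$

These sequences satisfy

$$
w=L^{o(1)},\qquad L=\ell^{o(1)},\qquad \ell=2^{o(w)}. \tag{3.1}
$$

The estimate is defined for large $n$ in five steps.

*Step 1. A finite list of classes.* For the seminorm (1.3), let $\Pi$ delete all scales above $J$. For the seminorm (1.4), let $\Pi$ be the Fejér mean of order $n^{10}$. The list $\mathcal H_n$ consists of the sets $\{f:|\Pi f|_{\alpha,p,q}\le Q\}$, for both forms of the seminorm and all admissible $d,r$. Here $\alpha,Q\in(0,\ell]$ and $1/p,1/q\in[0,1]$ are multiples of $1/\lceil\ell^2\rceil$. In the case (1.4) we also require $\|f-\int f\|_{L_2}\le\ell$. The list has at most $C\ell^{10}$ members.

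*Step 2. Blocks.* Divide each scale $j_0\le j\le J$ into blocks of $\min(L,2^j)$ consecutive indices. Each block corresponds to a dyadic arc. Two blocks are adjacent if their scales differ by at most one and their closed arcs intersect. Distances between blocks are measured in this graph, whose degree is at most 8. Let $U(B)$ be the set of indices in the blocks within distance $w^2$ of $B$. Let $\theta^B$ be the part of $\theta$ on those indices of $U(B)$ whose scale differs from that of $B$ by at most $w$.

*Step 3. Selection within a block.* Following the sample splitting of Nemirovski (2000), take an independent standard normal sequence $\zeta$ and set

$$
y'=y+\zeta/w,\qquad y''=y-w\zeta .
$$

These two sequences are independent. Let $H\in\mathcal H_n$, and let $I''$ be a union of at most $4L$ consecutive dyadic arcs of a common length not less than $2^{-2J}$. For each such pair, consider the coefficients of scale at most $J$ whose wavelets are supported in $I''$. Choose an estimate of this vector, based on $y'$, whose maximal squared $\ell_2$ risk over $n^{1/2}H$ is within 1 of the smallest possible.

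The *candidates* for a block $B$ are zero, the soft thresholding of $y'$ at level $\lambda$, and the restrictions to $B$ of all the chosen estimates that are defined on the whole of $B$. There are at most $C\ell^{11}L^2\le2^w$ candidates. Let $\hat u$ be a candidate that minimizes $|y''-u|_B$, and set

$$
\tilde\theta_B=\hat u\,\mathbf 1\big\{|y''|_B^2-|y''-\hat u|_B^2>w^{-1}|\hat u|_B^2+\lambda^2\big\}. \tag{3.2}
$$

*Step 4. Alarms.* Let $B$ have scale $j$ and let $H\in\mathcal H_n$. Let $I'$ be an interval of length at most $2^{w-j}$ that starts in the arc of $B$ and whose endpoints are multiples of $2^{-j-w^2}$. Define $\rho(H,I',B)$ as the infimum of those $\rho\ge0$ for which some test based only on $(y_i,\ i\in U(B))$ satisfies

$$
P_0(\text{reject})\le2^{-j}\exp(-\ell^{2/3}),\qquad P_\theta(\text{accept})\le e^{-w^2}. \tag{3.3}
$$

The second inequality is required for all $\theta\in n^{1/2}H$ with $\max_{i\in U(B)}|\theta_i|\le6\ell^{1/2}$ and $\|\theta^B\|_{I'}>\rho$. Choose such a test for $\rho=\rho(H,I',B)+1$.

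The block $B$ raises an *alarm* in any of the following cases:

(i) one of its chosen tests rejects;

(ii) $|y_i|>3\ell^{1/2}$ for some $i\in B$;

(iii) $j\ge w$, and the mean of $y_i^2$ over the dyadic run of $2^w$ indices that contains $B$ exceeds $1+2^{-w/3}$.

*Step 5. Weights.* Let $d_B$ be the distance from $B$ to the nearest alarm, with $d_B=\infty$ if there is none. Set

$$
\hat\theta_B=g_B\tilde\theta_B,\qquad g_B=\min\{1,(2-d_B/w^3)_+\}. \tag{3.4}
$$

Scaling coefficients are estimated by the observed ones, and coefficients above scale $J$ by zero. The estimate is $\hat f=n^{-1/2}\hat\theta$. It can be made nonrandomized by taking its conditional expectation given $Y$, which does not increase any of the risks.

**THEOREM 3.1.** *The estimate $\hat f$ satisfies $\sup_IE_0\|\hat f\|_I^2\le Cn^{-1}$. For every body (1.3) and every ball (1.4) with $1\le p,q\le\infty$ and $\alpha>1/p$,*

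$$
\lim_{n\to\infty}\ \sup_I\left|\frac{\sup_{f\in F}E_f\|\hat f-f\|_I^2}{V_n(F,I)}-1\right|=0, \tag{3.5}
$$

*where the outer supremum is over all intervals, including points and the whole circle.*

By Corollary 2.1, no quiet estimator improves on $\hat f$ by a fixed factor, even if it is designed for one class and one sequence of intervals.

**COROLLARY 3.1.** *Let $F$ be a periodic Hölder class of any order $0<\alpha\le\nu$. Then for large $n$ and all intervals,*

$$
\sup_{f\in F}E_f\|\hat f-f\|_I^2\le Cn^{-2\alpha/(2\alpha+1)}+C\min\Big\{\Big(\frac{\ln n}{n}\Big)^{2\alpha/(2\alpha+1)},\ \frac{\ln n}{n|I|}\Big\}. \tag{3.6}
$$

## 4. Discussion of results

### 4.1 *Long intervals*

By Theorem 2.2(b), the estimate is asymptotically minimax on every interval whose integrated minimax risk is at least $C^*\ln n/n$. Here the comparison is with all estimators, quiet or not. For bodies and the whole circle this is the exact adaptation proved by Zhang (2005). The same property thus holds for balls, and it holds simultaneously on all intervals that carry a sufficiently large multiple of $\ln n$ effective parameters.

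### 4.2 *Short intervals*

On shorter intervals the no-signal term takes over. At a point, Theorem 2.2(c) gives a modulus of the kind that appears in the sharp pointwise theory cited in the Introduction.

Between that case and the long intervals lies the range (2.6). There the integrated risk depends neither on the length of the interval, nor on the radius of the class, nor on the form of the seminorm. The least favorable signal is one wavelet just below the detection boundary.

The right side of (3.6) combines the three adaptive rates of Cai and Low (2005). For periodic functions, therefore, the fully adaptive estimator that they asked for exists. For noninteger $\alpha$ it also has the exact constant.

### 4.3 *Blocks and thresholds*

For the classical rules with bounded thresholds, the bounds of Efromovich (2004) force at least logarithmic blocks. In those rules one block both determines the shrinkage and decides whether a signal is present.

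The estimate (3.4) separates the two tasks. Estimation is done on blocks of length $(\ln n)^{o(1)}$. Protection against pure noise is left to the alarms, which pool evidence over neighboring locations and scales. Related uses of neighbors appear in Cai and Silverman (2001) and in the vertical blocks of Cai and Low (2005). The weights $g_B$ vary slowly because an abrupt cutoff could destroy cancellations between wavelets on a short interval, and this could change the constant.

### 4.4 *Limitations*

The convergence in (3.5) is uniform in $I$ for each fixed class. No uniformity over classes is claimed, and the auxiliary sequences are not meant for small samples.

When $n|I|R_n$ is of exact order $\ln n$, the risk is expressed through two nonadaptive problems rather than in closed form.

Balls defined by the $L_p$ norm of an integer derivative with $p\ne2$, including the Lipschitz class, are not of the form (1.4). For them the article gives only the bounds that follow from inclusion in a body.

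## 5. Conclusion

For the Besov classes considered, the no-signal lower bound is the only obstacle to adaptation under squared error on intervals, even at the level of constants. Once an estimator is required to be quiet at the zero function, there is no further first-order cost for not knowing the smoothness, the radius, the type of the class, or the interval on which it will be judged.

## Appendix: Proofs

Randomization is represented by additional standard normal coordinates with zero mean. All $o(1)$ terms are uniform in $I$ and in $f\in F$.

We use the following device several times. If $T$ is a linear contraction, then adding independent Gaussian noise with covariance $\mathrm{Id}-TT^*$ to $Ty$ gives an observation of $T\theta$ in standard white noise.

The first lemma improves both errors of a test at the cost of a slightly larger signal. Reverse hypercontractivity was used for a related purpose by Liu *et al.* (2020).

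**LEMMA A.1.** *Let $A$ be an event, $0<\eta<1$, $\tau>0$ and $s=1-\eta$. Set $h(y)=P(sy+(1-s^2)^{1/2}\zeta\in A)$, where the probability is over a standard normal sequence $\zeta$. Then*

$$
P_0(h(y)\ge\tau)\le\tau^{-2}P_0(A)^{1+\eta/2},\qquad P_\theta(h(y)<\tau)\le\tau^\eta/P_{s\theta}(A).
$$

PROOF. The inequality of Nelson (1973) gives $E_0h^2\le P_0(A)^{2/(1+s^2)}$, and $2/(1+s^2)\ge1+\eta/2$. Markov's inequality yields the first assertion.

The reverse inequality of Borell (1982), in the two-function form given by Mossel *et al.* (2006), states that standard normal sequences $\xi,\xi'$ with coordinatewise correlation $s$ satisfy

$$
P(\xi\in A_1,\ \xi'\in A_2)\ge[P(\xi\in A_1)P(\xi'\in A_2)]^{1/(1-s)} .
$$

Take $A_1=\{x:h(\theta+x)<\tau\}$ and $A_2=A-s\theta$. The left side is then at most $\tau$, which gives the second assertion.

PROOF OF THEOREM 2.1. Let $A=\{\|\check f\|_I>\eta M^{1/2}\}$, so that $P_0(A)\le M_0/(\eta^2M)$. Suppose that $f\in F$ and $(1-\eta)\|f\|_I>(1+2\eta)M^{1/2}$. Then $(1-\eta)f\in F$, and outside $A$ the error of estimating $(1-\eta)f$ exceeds $(1+\eta)M^{1/2}$. Hence

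$$
P_{(1-\eta)f}(A)\ge1-(1+\eta)^{-2}\ge\eta .
$$

Apply Lemma A.1 with $\tau=(\eta/2)^{1/\eta}$. The test $\{h\ge\tau\}$ has level at most $\varepsilon$ and power at least $1/2$ at every such $f$. This proves (2.2).

For the remaining proofs fix a Besov class $F$. Write $\Theta=n^{1/2}F$, $\delta=|I|$, $v=nV_n(F,I)$, and

$$
a_j=n^{1/2}2^{-j\sigma},\qquad m_j=1+\delta2^j,\qquad b_j=2^j/m_j .
$$

Let $\theta_{[j]}$ denote the part of $\theta$ at scale $j$. Then

$$
\theta\in\Theta\ \Rightarrow\ \|\theta_{[j]}\|_{\ell_p}\le Ca_j,\qquad\quad \|\theta_{[j]}\|_{\ell_p}\le ca_j\ \Rightarrow\ \theta_{[j]}\in\Theta. \tag{A.1}
$$

For bodies this is immediate. For balls it is the wavelet characterization of Besov spaces; see Meyer (1992) or Härdle *et al.* (1998).

Let $K_j$ index the wavelets of scale $j$ whose supports meet $I$. It has at most $Cm_j$ elements. Bounded overlap of the supports when $\delta2^j\le1$, and orthonormality otherwise, give for any sequence $e$

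$$
\|e_{[j]}\|_I^2\le Cb_j|e|_{K_j}^2 . \tag{A.2}
$$

Contributions of different scales will be added by Minkowski's inequality.

Let $j_*$ be the largest $j$ with $a_j\ge m_j^{1/p}$, and set $N=m_{j_*}$. Then

$$
c\ell\le j_*\le(2\sigma)^{-1}\log_2n,\qquad 1\le a_{j_*}\le CN^{1/p}.
$$

If $N\ge2$, then $b_j\le\delta^{-1}\le2^{j_*+1}/N$ for all $j$. Finally, set $\mu(K)=\sum_{i\in K}\min(\theta_i^2,1)$ and $\kappa=\min(1/2,\,2\sigma-1)>0$.

**LEMMA A.2.** (a) *If $\theta\in\Theta$, $x\ge1$, and $K$ is a set of at most $xm_j$ indices of scale $j$, then*

$$
b_j\mu(K)\le Cx\,2^{j_*-\kappa|j-j_*|}. \tag{A.3}
$$

(b) $c2^{j_*}\le nR_n\le C2^{j_*}$.

(c) *$D_n\ge(1-o(1))\omega_n^2$, and for all $j\ge j_0+C$,*

$$
n\omega_n^2\ge cb_j\min(\ell,a_j^2),\qquad n\omega_n^2\ge c2^{j_*}\min(\ell^{1-1/(2\sigma)},\ \ell/N). \tag{A.4}
$$

PROOF. (a) For $j\le j_*$ use $\mu(K)\le xm_j$. Let $j=j_*+s$ with $s>0$. If $p\ge2$, Hölder's inequality gives

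$$
\mu(K)\le Cxm_j\,a_j^2m_j^{-2/p}\le Cxm_j2^{-2\sigma s}.
$$

If $p<2$ and $N<2$, then $\mu(K)\le Ca_j^2\le C2^{-2\sigma s}$ and $b_j\le2^j$. If $p<2$ and $N\ge2$, then $\mu(K)\le Ca_j^p\le CN2^{-p\sigma s}$ and $b_j\le2^{j_*+1}/N$. Each case gives (A.3).

(b) Soft thresholding of $y_i$ at level $x$ has risk at most

$$
e^{-x^2/2}+(1+x^2)\min(\theta_i^2,1); \tag{A.5}
$$

see Donoho and Johnstone (1994). Keep the observations up to scale $j_*$, and threshold scale $j_*+s$ at level $2s^{1/2}$. Then (A.2), (A.3) and (A.5) give the upper bound.

For the lower bound, note that the translates of $\phi$ sum to one. Therefore $\sum_k\phi_{j,k}^2(x)$ lies between $c2^j$ and $C2^j$. Its increment from $j$ to $j+1$ equals $\sum_k\psi_{j,k}^2(x)$. It follows that for each $j\ge j_0+C$ there is a scale $j'\in[j-C,j)$ with

$$
\sum_k\|\psi_{j',k}\|_I^2\ge c2^j. \tag{A.6}
$$

Take $j=j_*$, and give the coefficients in $K_{j'}$ independent symmetric values $\pm c$. By (A.1) this prior is supported in $\Theta$. The errors of the posterior means are uncorrelated and have a common positive variance. Hence the Bayes risk is at least $c2^{j_*}$.

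(c) Put $t=\ln(nR_n)$, so that $t\ge c\ell$. By the Neyman–Pearson lemma, a test of level $e^{-t}$ has power less than $1/2$ when $|\theta|$ is below the upper $e^{-t}$-quantile of the normal law. This quantile is $(1+o(1))(2t)^{1/2}$. Slightly shrinking the functions in (2.5) gives the first assertion.

By (A.6), some wavelet of scale $j'$ has $\|\psi_{j',k}\|_I^2\ge cb_j$. Multiply it by $c\min(\ell^{1/2},a_j)$ to get the first bound in (A.4). The second follows by taking $j=j_*-\lceil(2\sigma)^{-1}\log_2\ell\rceil$.

PROOF OF COROLLARY 2.1. We may assume that $M<\infty$. We have $M\ge R_n\ge n^{-1+c}$ and $M_0\le n^{-1+o(1)}$. For fixed $\eta$, the level $\varepsilon$ in (2.2) is therefore at most $1/(nR_n)$ for large $n$. Apply Theorem 2.1 and then let $\eta\to0$.

PROOF OF THEOREM 2.2. By Lemma A.2(b), the quantity $n|I|R_n$ is of order $N-1$.

We begin with (b). Let $N\ge2$ and fix an integer $s\ge1$. Split the basis functions whose supports meet $I$ into a set $K^-$ with scales at most $j_*+s$, scaling functions included, and the remaining set $K^+$. Then

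$$
\delta\|\theta\|_I^2\le|\theta|_{K^-}^2+|\theta|_{K^+}^2 .
$$

The set $K^-$ has at most $C(2^sN+\ell)$ elements. A chi-squared test of level $n^{-2}$ therefore has power at least $1/2$ when $|\theta|_{K^-}^2\ge C[(2^sN\ell)^{1/2}+\ell]$.

On $K^+$, the thresholding estimate from the proof of Lemma A.2(b) has squared $\ell_2$ risk at most $\epsilon_sN$, where $\epsilon_s\to0$ as $s\to\infty$. Its $\ell_2$ norm is a 1-Lipschitz function of $y$. By Gaussian concentration, the test that rejects when this norm exceeds $(\epsilon_sN)^{1/2}+2\ell^{1/2}$ has level at most $n^{-2}$. By Markov's inequality it has power at least $1/2$ when $|\theta|_{K^+}^2\ge C(\epsilon_sN+\ell)$.

Combining the two tests gives

$$
nD_n\le C2^{j_*}\big[\epsilon_s+(2^s\ell/N)^{1/2}+\ell/N\big]. \tag{A.7}
$$

Choosing first $s$ and then $C^*$ large proves (b).

Now let $N=o(\ell)$, and put $\bar\omega=n^{1/2}\omega_n$. By (A.4), $R_n=o(\omega_n^2)$. To bound $D_n$ we use a convex test located by a pilot estimate, as in Juditsky and Nemirovski (2021). Fix $\eta>0$. From $y-\zeta/\eta$, after rescaling, construct an estimate $\check\theta$ with

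$$
E\|\check\theta-\theta\|_I^2\le2(1+\eta^{-2})nR_n=o(\bar\omega^2).
$$

Let $\langle\cdot,\cdot\rangle_I$ be the inner product corresponding to (1.2), and consider the convex set

$$
\mathcal K=\{\vartheta\in\Theta:\ \langle\vartheta,\check\theta\rangle_I\ge(1+\eta)\bar\omega\|\check\theta\|_I\}.
$$

Accept if $\|\check\theta\|_I=0$ or $\mathcal K$ is empty. Otherwise, since $\|\vartheta\|_I\le\bar\omega\max(1,|\vartheta|/(2t)^{1/2})$ on $\Theta$, the set $\mathcal K$ is at distance at least $(1+\eta)(2t)^{1/2}$ from zero. Hence there is a unit vector $u$ with $\langle u,\vartheta\rangle\ge(1+\eta)(2t)^{1/2}$ on $\mathcal K$. Reject if

$$
\langle u,y+\eta\zeta\rangle>[2t(1+\eta^2)]^{1/2}.
$$

By independence, the level is at most $e^{-t}$. If $\|\theta\|_I>(1+2\eta)\bar\omega$, then $\theta\in\mathcal K$ with probability tending to one, and the power tends to one. Since $\eta$ is arbitrary, Lemma A.2(c) gives $D_n=(1+o(1))\omega_n^2$.

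In this regime $2t=(1+o(1))\ell/\sigma$. Under the additional assumption of (c), (A.1) shows that $\Theta$ contains $(2t)^{1/2}\psi_{j,k}$ for a wavelet supported in $I$. Thus $\delta\omega_n^2=2t/n$, and (2.6) follows.

It remains to prove (a). The bounds on $R_n$ and the lower bound on $V_n$ follow from Lemma A.2. For the upper bound on $V_n$, pass to a subsequence along which either $N=o(\ell)$ or $N\ge c\ell$, and use (c) or (A.7), respectively. This completes the proof.

Four more lemmas are needed for Theorem 3.1.

**LEMMA A.3.** *There are $\epsilon_n\to0$ and $H_n\in\mathcal H_n$ such that, for large $n$, $F\subset H_n$ and $\Pi H_n\subset(1+\epsilon_n)F$. Moreover, $|(\Pi f-f)_{j,k}|\le n^{-4}$ for $f\in H_n$ and $j\le J$.*

PROOF. Let $g=\Pi f$ have a nonzero seminorm. By Hölder's inequality, $\ln|g|_{\alpha,p,q}$ is convex in $(\alpha,1/p,1/q)$. In a fixed neighborhood of the parameter of $F$, the seminorm is within a factor $n^C$ of the largest wavelet coefficient of $g$ for a body, or of its largest nonconstant Fourier coefficient for a ball. Hence the convex function oscillates there by at most $C\ell$. It is therefore $C\ell$-Lipschitz near this parameter, along the smallest face of the parameter domain that contains it.

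The nearest grid point lies in that face, so the two seminorms of $g$ agree within a factor $1+C/\ell$. Also $|\Pi f|_{\alpha,p,q}\le|f|_{\alpha,p,q}$. Taking as the radius the first grid point above $(1+C/\ell)Q$ gives both inclusions.

The last assertion is trivial for bodies. For balls it follows from the $L_2$ restriction on $H_n$ and the bound $\|\psi_{j,k}-\Pi\psi_{j,k}\|_{L_2}\le n^{-10}\|\psi_{j,k}'\|_{L_2}\le Cn^{-9}$.

Call $I$ *short* if $N\le2^w$ and *long* otherwise. The *core scales* are those with $|j-j_*|\le w$, and $\theta^\circ$ denotes the part of $\theta$ on these scales. A *core block* is a block of a core scale $j$ that intersects $K_j$.

For a short $I$, let $B_I$ be a block of scale $j_*$ whose arc contains the left endpoint of $I$, and let $U=U(B_I)$. Put $j_1=j_*-w$, and let $\Omega$ be the $2^{-j_1}$-neighborhood of $I$. Joining blocks through their ancestors at scale $j_1$ shows two facts. Every core block is within distance $3w+C$ of $B_I$. The set $U$ contains all wavelets that meet $\Omega$ and have scale in $[j_1,\,j_*+w^2/2]$. In particular $\theta^{B_I}=\theta^\circ$ on $I$.

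**LEMMA A.4.** *For a short $I$ there is a linear contraction $T:\mathbb R^U\to\ell_2$ with the following property. If $\theta\in\Theta$ and $\max_{i\in U}|\theta_i|\le7\ell^{1/2}$, then some $\theta^*\in(1+o(1))\Theta$ satisfies*

$$
|\theta^*-T\theta_U|\le1,\qquad \|\theta^*-\theta^\circ\|_I=o(2^{j_*/2}). \tag{A.8}
$$

PROOF. For a body take $\theta^*=T\theta_U=\theta^{B_I}$.

For a ball choose a smooth function $\chi$ with values in $[0,1]$, equal to one on $I$, supported in $\Omega$, and satisfying $|\chi^{(l)}|\le C2^{lj_1}$ for $l\le\nu$. Let $G=\sum_{j\ge j_1}\theta_{[j]}$ and $\theta^*=\chi G$. Let $T\theta_U$ be $\chi$ times the part of $G$ indexed by $U$.

The wavelets of $G$ that meet $\Omega$ but are not in $U$ have scales $j_*+s$ with $s>w^2/2$. At such a scale there are at most $C2^{w+s}$ of them, with coefficients bounded by $C2^{w-\sigma s}$. Since $\sigma>1/2$, their total energy is $o(1)$. This gives the first part of (A.8). It also shows that $|\theta|_{K_j}^2\le49\ell\mu(K_j)$ for $j>j_*+w$. The second part of (A.8) now follows from (A.2), (A.3) and (3.1).

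It remains to show that $|\chi G|_{\alpha,p,q}\le n^{1/2}(Q+o(1))$. By (A.1),

$$
\|\theta_{[j]}^{(l)}\|_{L_p}\le Cn^{1/2}2^{-j(\alpha-l)},\qquad l\le\nu. \tag{A.9}
$$

Put $j_2=j_*-2w/3$ and $h_0=2^{-j_*+5w/6}$, and split the integral in (1.4) at $h_0$.

First let $h\ge h_0$. For $j_1\le j\le j_2$, the bound on the coefficients in $U$ gives

$$
\|\theta_{[j]}^{(l)}\|_{L_p(\Omega)}\le C\ell^{1/2}2^{-j_1/p+j(l+1/2)}\le Cn^{1/2}2^{-j_2(\alpha-l)}2^{-(j_2-j)/2}.
$$

Here we used $n^{1/2}\ge2^{j_*\sigma}$ and $\frac23(\alpha+\frac12)>1/p$. Together with (A.9) for $j>j_2$ and Leibniz's rule, this yields $\|(\chi G)^{(d)}\|_{L_p}\le Cn^{1/2}2^{-j_2(\alpha-d)}$. The range $h\ge h_0$ thus contributes at most $Cn^{1/2}(h_02^{j_2})^{d-\alpha}=o(n^{1/2})$.

Now let $h<h_0$, so that $h2^{j_1}\le2^{-w/6}$. Expand $\Delta_h^r(\chi G)^{(d)}$ by the Leibniz rules for derivatives and differences. The leading term is

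$$
\chi\Delta_h^r\theta^{(d)}-\chi\Delta_h^r(\theta-G)^{(d)} .
$$

Its first part contributes at most $n^{1/2}Q$. For the second part, (A.9) and the analogous bound for the scaling part give

$$
h^{d-\alpha}\|\Delta_h^r(\theta-G)^{(d)}\|_{L_p}\le Cn^{1/2}(h2^{j_1})^{d+r-\alpha}.
$$

Every other term is a constant times the product of $\Delta_h^k\chi^{(l)}$ and a shift of $\Delta_h^{r-k}G^{(d-l)}$, with $k+l\ge1$. By (A.9), its $L_p$ norm multiplied by $h^{d-\alpha}$ is at most

$$
Cn^{1/2}\sum_{j\ge j_1}2^{-(k+l)(j-j_1)}(h2^j)^{d-\alpha+k}\min(1,h2^j)^{r-k}\le Cn^{1/2}(h2^{j_1})^c .
$$

The last inequality follows by summing separately over $h2^j\le1$ and $h2^j>1$, using $d<\alpha<d+r$. All these remainders have norm $o(n^{1/2})$ in $L_q((0,h_0),dh/h)$. The lemma follows.

**LEMMA A.5.** *Let $I$ be short. Let $I'$ be obtained by rounding its left endpoint and its length down to multiples of $2^{-j_*-w^2}$. If $\max_{i\in U}|\theta_i|\le7\ell^{1/2}$, then*

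$$
\|\theta^{B_I}\|_{I'}=\|\theta^\circ\|_I+o(2^{j_*/2}). \tag{A.10}
$$

*Moreover, $\rho(H_n,I',B_I)\le(1+o(1))v^{1/2}$.*

PROOF. The derivative of $\theta^{B_I}$ is bounded by $C\ell^{1/2}2^{3(j_*+w)/2}$. Points in the same relative position in $I$ and $I'$ differ by at most $2^{1-j_*-w^2}$. This proves (A.10).

Fix $\eta\in(0,1/4)$. By (2.3) there is a rejection region $A$ with $P_0(A)\le C2^{-j_*}$, and with $P_\vartheta(A)\ge1/2$ for all $\vartheta\in\Theta$ such that $\|\vartheta\|_I>(1+\eta)v^{1/2}$.

Let $\theta\in n^{1/2}H_n$ satisfy $\max_{i\in U}|\theta_i|\le6\ell^{1/2}$ and $\|\theta^{B_I}\|_{I'}>(1+4\eta)v^{1/2}$. By Lemma A.3 we may apply Lemma A.4 to $\Pi\theta/(1+\epsilon_n)$. Set $T'=T/(1+\epsilon_n)$. Since $v\ge c2^{j_*}$, for large $n$ we obtain $\theta^*$ with

$$
(1-\eta)\theta^*\in\Theta,\qquad \|(1-\eta)\theta^*\|_I>(1+\eta)v^{1/2},\qquad |\theta^*-T'\theta_U|\le2 .
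$$

The Neyman–Pearson lemma gives $P_{(1-\eta)T'\theta_U}(A)\ge\Phi(-2)$, where $\Phi$ is the standard normal distribution function.

From $y_U$ generate an observation of $T'\theta_U$ in standard white noise. Apply to it the test $\{h\ge\tau\}$ of Lemma A.1 with $\tau=\exp(-\ell^{1/2})$. Its two error probabilities are at most

$$
\exp(2\ell^{1/2})(C2^{-j_*})^{1+\eta/2}\qquad\text{and}\qquad \exp(-\eta\ell^{1/2})/\Phi(-2).
$$

Because $j_*\ge c\ell$, both satisfy (3.3) for large $n$. As $\eta$ is arbitrary, the lemma follows.

Let $U^+(B)$ be the set of indices in the blocks within distance $3w^3$ of $B$.

**LEMMA A.6.** *For every $\theta$ and every block $B$ of scale $j$ there is a random variable $Z_B\ge0$ with $EZ_B\le e^{-w^4}$ such that*

$$
|\tilde\theta-\theta|_B^2\le\min\Big\{|\theta|_B^2,\ (1+C/w)\min_u|u-\theta|_B^2+C\lambda^2\Big\}+CZ_B, \tag{A.11}
$$

*where $u$ ranges over the candidates. Furthermore,*

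$$
E|\tilde\theta-\theta|_B^2\le C\lambda^2\mu(B)+Ce^{-w^4}, \tag{A.12}
$$

$$
E|\hat\theta-\theta|_B^2\le C\ell\mu(B)+Ce^{-w^4}\mu(U^+(B))+C2^{-j}\exp(-\ell^{1/2}). \tag{A.13}
$$

PROOF. Set

$$
Z_B=\max_{u,u'}\big(2\langle y''-\theta,u-u'\rangle_B-w^{-1}|u-u'|_B^2-\lambda^2\big)_+ ,
$$

with the maximum over pairs of candidates. The candidates are independent of $y''$, whose coordinates have variance $1+w^2$. The exponential Markov inequality with parameter $[2w(1+w^2)]^{-1}$ gives

$$
P(Z_B>x)\le4^w\exp\{-(\lambda^2+x)/(4w^3)\},\qquad x\ge0 .
$$

Hence $EZ_B\le e^{-w^4}$, and $EZ_B\mathbf 1_A\le\ell^2P(A)+n^{-3}$ for every event $A$.

By the choice of $\hat u$, every candidate $u$ satisfies

$$
|\hat u-\theta|_B^2\le|u-\theta|_B^2+w^{-1}|\hat u-u|_B^2+\lambda^2+Z_B .
$$

If the indicator in (3.2) equals one, then $|\hat u-\theta|_B^2\le|\theta|_B^2+Z_B$. If it equals zero, then

$$
|\theta|_B^2\le|\hat u-\theta|_B^2+2w^{-1}|\hat u|_B^2+2\lambda^2+Z_B .
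$$

Bounding $|\hat u-u|_B$ and $|\hat u|_B$ by the triangle inequality through $\theta$ yields (A.11).

If $\mu(B)<1$, then $|\theta|_B^2=\mu(B)$, and the first term of the minimum gives (A.12). Otherwise use the second term with the thresholding candidate and (A.5).

To prove (A.13), write

$$
\hat\theta_B-\theta_B=g_B(\tilde\theta_B-\theta_B)-(1-g_B)\theta_B. \tag{A.14}
$$

If $g_B<1$, then $|y_i|\le3\ell^{1/2}$ on $B$. Treating the cases $|\theta_i|\le6\ell^{1/2}$ and $|\theta_i|>6\ell^{1/2}$ separately, we get for $i\in B$

$$
E(1-g_B)^2\theta_i^2\le C\min(\theta_i^2,1)\,[\ell P(g_B<1)+n^{-2}]. \tag{A.15}
$$

When $\mu(U^+(B))\ge1$, the bound (A.13) follows from (A.12), (A.14) and (A.15).

Now let $\mu(U^+(B))<1$, so that $|\theta|_{U^+(B)}<1$. By convexity and (A.11),

$$
|\hat\theta-\theta|_B^2\le\mu(B)+CZ_B\mathbf 1\{g_B>0\}.
$$

The event $\{g_B>0\}$ requires an alarm within distance $2w^3$ of $B$, and it depends on the data only through the coordinates in $U^+(B)$. There are at most $9^{2w^3}$ blocks within this distance, each with at most $2^{4w^2}$ tests. Alarms (ii) and (iii) have no-signal probability at most $n^{-2}$. Thus (3.3) gives

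$$
P_0(g_B>0)\le2^{-j}\exp(-\ell^{2/3}/2).
$$

Under $\theta$, the log likelihood ratio of the coordinates in $U^+(B)$ exceeds $4\ell^{1/2}$ with probability at most $n^{-3}$. Therefore

$$
P_\theta(g_B>0)\le\exp(4\ell^{1/2})P_0(g_B>0)+n^{-3},
$$

and (A.13) follows.

PROOF OF THEOREM 3.1. Let $\theta\in\Theta$. Recall that $v\ge nR_n\ge c2^{j_*}$, so terms of order $o(2^{j_*})$ are negligible. The scaling coefficients contribute $O(1)$.

*Scales outside the core.* Sum (A.13) over the blocks that intersect $K_j$. There are at most $Cm_j$ such blocks, with at most $CLm_j$ indices.

The corresponding sets $U^+(B)$ overlap at most $C^{w^3}$ times. They involve only scales within $3w^3$ of $j$, and they contain at most $C^{w^3}Lm_j$ indices. Over this range of scales, $b_j$ and $m_j$ change by factors at most $2^{3w^3}$. The factor $e^{-w^4}$ absorbs all these losses. Hence (A.2) and (A.3) give

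$$
E\|(\hat\theta-\theta)_{[j]}\|_I^2\le C\ell L\,2^{j_*-\kappa|j-j_*|}+C\exp(-\ell^{1/2})\mathbf 1\{j\le J\}. \tag{A.16}
$$

This also holds for $j>J$, where $|\theta_i|\le1$. By (3.1), the scales with $|j-j_*|>w$ contribute $o(2^{j_*})$ in total.

If $\theta=0$, only the last term of (A.16) is present at any scale. This proves the no-signal assertion.

*The selected estimate on the core.* Put $e=\tilde\theta-\theta$, and let $ge$ denote the sequence with blocks $g_Be_B$. We claim that

$$
E\|(ge)^\circ\|_I^2\le(1+o(1))v. \tag{A.17}
$$

Only the inequalities $0\le g_B\le1$ are used for this. By (A.12) and (A.3), at each core scale

$$
b_jE|e|_{K_j}^2\le C\lambda^2(1+L/m_j)\,2^{j_*-\kappa|j-j_*|}. \tag{A.18}
$$

If $N\le\ell^{1/2}$, the total is at most $C\lambda^2L2^{j_*}=\ell^{o(1)}2^{j_*}$. This is $o(v)$ by (A.4).

Let $N>\ell^{1/2}$. If $m_j<L$, then $2^{j-j_*}\le2L/N$, and so $L2^{-\kappa|j-j_*|/2}\le1$. Consequently the right side of (A.18) is always at most $C\lambda^22^{j_*-\kappa|j-j_*|/2}$. Since $\lambda=L^{o(1)}$, the core scales with $2^{|j-j_*|}>L^{1/2}$ contribute $o(2^{j_*})$.

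For the remaining scales, choose an interval $I''\subset I$ from Step 3 with $|I\setminus I''|\le\delta/L$. Dyadic arcs with length in $(\delta/(4L),\,\delta/(2L)]$ provide one. The estimate chosen for the pair $(H_n,I'')$ has squared $\ell_2$ risk at most

$$
(1+o(1))\,\delta nR_n(F,I)+2 . \tag{A.19}
$$

To see this, let $\beta=\max\{1+\epsilon_n,(1+w^{-2})^{1/2}\}$. For any signal $\vartheta\in n^{1/2}H_n$, we can generate from $y'$ a standard white noise observation of $\Pi\vartheta/\beta\in\Theta$. Apply to it a nearly minimax estimator for $(F,I)$, multiply by $\beta$, and take inner products with the wavelets supported in $I''$. Bessel's inequality and Lemma A.3 give (A.19).

At the scales in question, at most $CNL^{-1/2}$ blocks have all their wavelets supported in $I''$. By (A.11), their total risk is at most

$$
(1+o(1))\delta nR_n+C\lambda^2NL^{-1/2}.
$$

The other core blocks at these scales contain at most $C(L\ln L+NL^{-1/2})$ indices. By (A.12) and (3.1), their total risk is $o(N)$. Dividing by $\delta$ and using $N/\delta\le2^{j_*+1}$ proves (A.17).

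*Long intervals.* By (A.14) and (A.17), it suffices to show that

$$
E\|((1-g)\theta)^\circ\|_I^2=o(2^{j_*}). \tag{A.20}
$$

The scales with $|j-j_*|>w/10$ are negligible by (A.15) and (A.3).

At any other scale, consider the dyadic runs of $2^w$ indices that intersect $K_j$. They contain at most $CN2^{w/10}$ indices. If the mean of $\theta_i^2$ over a run is at least $2^{1-w/3}$, then the lower tail bound for a noncentral chi-squared variable shows that alarm (iii) fails with probability at most $\exp(-c2^{w/3})\le n^{-2}$. Use (A.15) on such runs, and the bound on the mean of $\theta_i^2$ on the others. This gives

$$
b_jE|(1-g)\theta|_{K_j}^2\le C2^{j_*+w/10-w/3},
$$

and (A.20) follows.

*Short intervals with a detectable signal.* Let $I'$ be as in Lemma A.5. Suppose that either $\max_{i\in U}|\theta_i|>6\ell^{1/2}$ or $\|\theta^{B_I}\|_{I'}>\rho(H_n,I',B_I)+1$. Then an alarm of type (ii) or (i) occurs within distance $w^2$ of $B_I$ with probability at least $1-e^{-w^2}$. On that event $g_B=1$ for all core blocks. Therefore (A.15) gives (A.20) again.

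*Short intervals with an undetectable signal.* In the remaining case $\max_{i\in U}|\theta_i|\le6\ell^{1/2}$, and Lemma A.5 gives

$$
\|\theta^\circ\|_I\le(1+o(1))v^{1/2}. \tag{A.21}
$$

Call a core block *interior* if all its wavelets are supported in $I$, and *boundary* otherwise. There are at most $C$ boundary blocks per scale. If $I$ is a point there are no interior blocks, and sums over them are omitted.

Let $g_0=g_{B_I}$. Define $e^\sharp$ to equal $\hat\theta-\theta$ on interior blocks and $-(1-g_0)\theta$ on boundary blocks. A wavelet supported in $I$ is orthogonal on $I$ to every other wavelet. On an interior block, convexity and (A.11) give $|\hat\theta-\theta|_B^2\le|\theta|_B^2+CZ_B$. Hence

$$
E\|e^\sharp\|_I^2\le\|\theta^\circ\|_I^2+C\delta^{-1}\sum_{B\ \mathrm{interior}}EZ_B\le\|\theta^\circ\|_I^2+C2^{j_*+w}e^{-w^4}. \tag{A.22}
$$

On $I$, the core error differs from $e^\sharp$ by the sum over boundary blocks of

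$$
g_Be_B+(g_B-g_0)\theta_B .
$$

Consider the terms $g_Be_B$. If $N\le\ell^{1/2}$, they contribute $o(v)$ by (A.18). If $N>\ell^{1/2}$, then by (A.12) they contribute at most $Cw^2\lambda^2L2^{j_*}/N=o(v)$.

For the other terms, note that $|g_B-g_0|\le(3w+C)/w^3\le Cw^{-2}$. The wavelets supported in $I$ then give a norm at most $Cw^{-2}\|\theta^\circ\|_I$. At each scale at most $C$ further wavelets meet $I$, and their squared coefficients are at most $C\min(\ell,a_j^2)$. By (A.2) and (A.4), they give a norm at most

$$
Cw^{-2}\sum_{|j-j_*|\le w}[b_j\min(\ell,a_j^2)]^{1/2}\le Cw^{-1}v^{1/2}.
$$

Together with (A.21) and (A.22), this bounds the risk on the core by $(1+o(1))v$.

In all cases we have shown that $E\|\hat\theta-\theta\|_I^2\le(1+o(1))v$, uniformly in $I$ and $\theta\in\Theta$. Since $\hat f$ is quiet on every sequence of intervals, Corollary 2.1 supplies the opposite inequality for the maximal risk. This proves (3.5).

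PROOF OF COROLLARY 3.1. The Hölder class is contained in a body with $p=q=\infty$ and the same $\alpha$. For this body $2^{j_*}$ is of order $n^{1/(2\alpha+1)}$, and $\omega_n^2\le C\ell/(n|I|)$. Its members with $\|f\|_{L_2}\le1$ also satisfy

$$
\|f\|_{L_\infty}\le C\|f\|_{L_2}+C\sum_j2^{j/2}\min(\|f\|_{L_2},2^{-j\sigma})\le C\|f\|_{L_2}^{2\alpha/(2\alpha+1)} .
$$

Hence $\omega_n^2\le C(\ell/n)^{2\alpha/(2\alpha+1)}$. Now (3.6) follows from Theorem 3.1, Theorem 2.2(a) and Lemma A.2(b).

## References

Borell, C. (1982). Positivity improving operators and hypercontractivity, *Mathematische Zeitschrift*, **180**, 225–234.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *The Annals of Statistics*, **24**, 2524–2535.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach, *The Annals of Statistics*, **27**, 898–924.

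Cai, T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation, *The Annals of Statistics*, **33**, 184–213.

Cai, T. and Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation, *Sankhyā Series B*, **63**, 127–148.

Cai, T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation, *Bernoulli*, **13**, 1–19.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage, *Biometrika*, **81**, 425–455.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage, *The Annals of Statistics*, **26**, 879–921.

Efromovich, S. (2004). Analysis of blockwise shrinkage wavelet estimates via lower bounds for no-signal setting, *Annals of the Institute of Statistical Mathematics*, **56**, 205–223.

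Efromovich, S. and Pinsker, M. (1984). A learning algorithm for nonparametric filtering, *Automation and Remote Control*, **45**, 1434–1440.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*, Springer, New York.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Juditsky, A. and Nemirovski, A. (2021). Aggregating estimates by convex optimization, arXiv:2107.07836.

Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals, *The Annals of Statistics*, **29**, 1567–1600.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and Its Applications*, **35**, 454–466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation, *The Annals of Statistics*, **25**, 2512–2546.

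Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity, *Mathematical Statistics and Learning*, **2**, 103–163.

Meyer, Y. (1992). *Wavelets and Operators*, Cambridge University Press, Cambridge.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality, *Israel Journal of Mathematics*, **154**, 299–336.

Nelson, E. (1973). The free Markoff field, *Journal of Functional Analysis*, **12**, 211–227.

Nemirovski, A. (2000). *Topics in Non-Parametric Statistics*, Lecture Notes in Mathematics, **1738**, Springer, New York.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes, *The Annals of Statistics*, **26**, 2420–2469.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation, *The Annals of Statistics*, **33**, 54–100.
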